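# When Drafts Keep Secrets: Speculative Decoding Meets Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding becomes faster when the draft model learns online from verification feedback. The draft is then trained on users' prompts, and although verification leaves the generated text unchanged, latency exposes what the draft has learned. For general convex losses, existing privacy tools pay either for the dimension of the model or for the number of observations. We show that neither payment is needed. Our key observation is that a request which measures the model also updates it, in the direction it measured. If the step size is uniformly random, this update erases the information being sought. We prove that online gradient descent with such steps has a privacy loss *independent of both the dimension and the horizon*, against an adaptive coalition of all other users. The resulting lossless decoder, PrivateSpec, makes $O(\sqrt{T(1+P)/\varepsilon})$ excess target calls on $T$ requests of fixed length, whenever a sequence of drafts with path length $P$ matches the target. This holds for polynomially small $\delta$ and a wide range of $\varepsilon$, and we prove a matching lower bound. The same theorem gives private online classification with a mistake bound linear in that of the perceptron, where the known black-box reduction is quadratic.

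## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) accelerates a large language model by letting a small draft model propose tokens that the target verifies in parallel. Verification also supplies training data, so the draft can improve during deployment (Liu et al., 2024). Qian et al. (2026) formulate this loop as online convex optimization and bound the acceleration rate in terms of dynamic regret.

An evolving draft, however, is state shared between users. One user's prompt changes the draft, and the draft determines how quickly later users are served. Timing is a known side channel in efficient inference (Carlini and Nasr, 2024), and leakage between tenants through shared speculative corpora has been reported (*Beyond KV Isolation*, 2026). We ask how much acceleration must be given up to close this channel.

There are two standard approaches. The first makes the draft's weights differentially private. For general convex losses its regret necessarily grows polynomially with the dimension $d$ (Bassily et al., 2014), and drafts can have a billion parameters. The second hides the weights, bounds each user's influence, and composes over observations (Dwork and Feldman, 2018). Its privacy cost grows with the number of requests $T$, and in our problem it gives $T^{2/3}$ excess calls.

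Composition treats a user's influence as something that can be measured repeatedly. In online learning, each measurement is also a training example. To detect the displacement caused by an earlier user, a request needs a gradient aligned with that displacement. A step of random length along this gradient therefore adds noise exactly where it is needed. We turn this observation into three results.

1. **Privacy without composition.** With step sizes uniform on $[0,\eta]$, the total privacy loss from arbitrarily many noisy observations of the losses is bounded independently of $T$ and $d$ (Theorem 1).
2. **Private evolving drafts.** PrivateSpec combines these steps with rare early stops in verification. It is lossless, protects each whole request against the token-level timing seen by everyone else, and satisfies the dynamic regret bound of online gradient descent (OGD) up to a constant (Corollaries 1 and 2).
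3. **The optimal price.** In the regime of Corollary 4, the minimax number of excess target calls is $\Theta(\sqrt{T(1+P)/\varepsilon})$.

To our knowledge, this is the first dimension-free $\sqrt T$ guarantee with private loss observations for general convex Lipschitz losses.

**Organization.** Section 2 presents the model and the privacy theorem. Section 3 gives its instantiations, Section 4 establishes optimality, and Section 5 concludes. Related work and proofs are in the appendix.

## 2 A Unified View from Private Online Learning

We first define latency privacy, then isolate the online learning problem behind it.

### 2.1 Problem Formulation

Requests $t=1,\dots,T$ arrive in sequence. Each supplies a prompt and receives $n$ tokens, which must be distributed according to the target $p$. Drafts $q_w$ are indexed by a closed convex set $\mathcal W\subset\mathbb R^d$ of diameter at most $D$. A *call* verifies at most $k\ge1$ draft tokens and emits at most $k+1$ tokens. For simplicity, $k+1$ divides $n$.

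We use the cost model of Qian et al. (2026). A call costs $\alpha k+1$ target passes, where $\alpha$ is the ratio of draft time to target time. Updates are not charged, and their duration is assumed independent of the data. If $\mathrm{Exc}_T$ is the expected number of calls beyond the minimum $nT/(k+1)$, the acceleration rate is
$$\gamma=\frac{k+1}{(\alpha k+1)\big(1+(k+1)\,\mathrm{Exc}_T/(nT)\big)}.\tag{1}$$

**Definition 1 (Latency Privacy).** An adversary who knows the target chooses all prompts adaptively. At one round $t^*$ of its choice it submits two prompts, and a hidden bit selects the one that is served. In every other round it sees the text and the number of tokens emitted by each call. The decoder is *$(\varepsilon,\delta)$-private* if, for every target and adversary, the laws $\mathbb P,\mathbb P'$ of the view under the two values of the bit satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$, in both orders.

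This is the interactive form of joint differential privacy due to Kaplan et al. (2023). Throughout, $\varepsilon\in(0,1]$ and $L=\log(1/\delta)\ge2$.

**Assumption 1.** For every context $c$ and token $x$ with $p(x\mid c)>0$, the function
$$z(w;c,x)=\log p(x\mid c)-\log q_w(x\mid c)$$
is convex and $G$-Lipschitz on $\mathcal W$.

### 2.2 Formulated as an Online Learning Problem

Consider a learner with a hidden model $w_t\in\mathcal W$. In round $t$ the environment chooses losses $F_{t,1},\dots,F_{t,n}$ and channels $K_{t,1},\dots,K_{t,n}$. It receives independent observations
$$Y_{t,j}\sim K_{t,j}\big(\cdot\mid F_{t,j}(w_t)\big).$$
The learner then draws secret independent multipliers $U_{t,j}\sim\mathrm{Unif}[0,1]$ and updates
$$w_{t+1}=\Pi_{\mathcal W}\Big[w_t-\frac\eta n\sum_{j=1}^nU_{t,j}\nabla F_{t,j}(w_t)\Big].\tag{2}$$
Privacy is defined as before: the adversary offers two lists of losses in round $t^*$ and sees the observations of all other rounds.

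Write $\rho=\eta G^2$, which bounds the change that one update can make to a loss. Let $\mathrm D_{1+\lambda}(P\|Q)=\lambda^{-1}\log\mathbb E_P[(dP/dQ)^\lambda]$ denote Rényi divergence.

**Assumption 2.** Each loss is convex and $(1/\eta)$-smooth on $\mathbb R^d$, with gradient norm at most $G$ on $\mathcal W$. For some $\lambda\ge1$ and $\sigma\ge8\lambda\rho$, each channel satisfies
$$\mathrm D_{1+\lambda}\big(K(\cdot\mid v)\,\|\,K(\cdot\mid v')\big)\le\lambda(v-v')^2/\sigma^2\quad\text{whenever }|v-v'|\le2\rho.$$

Section 3 shows that this amount of smoothness can be arranged for any convex Lipschitz loss. The next lemma says that two models move closer when the one with the larger loss takes a slightly longer step.

**Lemma 1 (Erasure).** *Let $F$ be a loss as in Assumption 2, let $w,w'\in\mathcal W$ and $U,U'\in[0,1]$, and put $\Delta=F(w)-F(w')$. Then*
$$\big\|(w-\eta U\nabla F(w))-(w'-\eta U'\nabla F(w'))\big\|^2\le\|w-w'\|^2-2\eta(U-U')\Delta+2\eta\rho(U-U')^2.$$

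**Theorem 1 (Privacy without Composition).** *Let $\mathcal W$ be any closed convex set. Under Assumption 2, for every $T$, every $d$ and every adaptive adversary, the two views produced by update (2) satisfy*
$$\mathrm D_{1+\lambda}(\mathbb P\,\|\,\mathbb P')\le128\,\lambda n\rho/\sigma.$$
*In particular, the learner is $(\varepsilon,\delta)$-private if Assumption 2 holds with*
$$\lambda=2L/\varepsilon\qquad\text{and}\qquad\sigma\ge512\,nL\rho/\varepsilon^2.\tag{3}$$

Composition would give $4\lambda nT\rho^2/\sigma^2$. Theorem 1 replaces $T$ by $32\sigma/\rho$, which is the order of the number of probes that a user's influence survives.

**Remark 1 (Why Does the Horizon Disappear?).** We couple the two executions so that $U-U'$ is proportional to $\Delta/\sigma$. The observation and the change of multiplier each cost about $\Delta^2/\sigma^2$ in divergence. By Lemma 1, the squared distance between the models falls by a proportional amount. The initial squared distance thus pays for all future observations.

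## 3 PrivateSpec with Instantiations

We now make the timing of a decoder depend on the draft only through its training losses.

**Losses.** The token loss $\ell$ may be $z$, which is cross-entropy up to a constant, or its positive part $z_+$. We use the shifted Moreau envelope
$$F(w)=\min_{v\in\mathcal W}\Big\{\ell(v)+\frac{\|v-w\|^2}{2\eta}\Big\}+\frac\rho2.$$
It meets the conditions on losses in Assumption 2 and satisfies
$$\ell\le F\le\ell+\rho/2\quad\text{on }\mathcal W.\tag{4}$$
If $z$ is convex, $G$-Lipschitz and $1/(2\eta)$-smooth on $\mathbb R^d$, no minimization is needed: take $F=z$ for $\ell=z$, or $F=\frac\rho2\log(1+e^{2z/\rho})$ for $\ell=z_+$.

**Early stops.** Given a floor $\theta\in(0,1]$, define
$$a_t(c,x)=\exp\big(-\theta-F(w_t;c,x)_+\big).$$
Since $F\ge z$, this is at most $\min\{1,q_{w_t}(x\mid c)/p(x\mid c)\}$. For $\theta>1$ we set $a_t\equiv0$.

> **Algorithm 1: PrivateSpec**
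>
> **Input:** $w_1\in\mathcal W$, step size $\eta$, floor $\theta$, candidate length $k$.
>
> For each request $t$, repeat steps 1 and 2 until $n$ tokens are emitted, then do step 3.
>
> 1. *Draft and verify.* Run one call of standard speculative sampling with $q=q_{w_t}$. It returns the accepted draft tokens, followed by a correction token or, if all were accepted, a bonus token.
> 2. *Emit.* Go through these tokens in order. After emitting an accepted token $x$ in context $c$, continue with probability $a_t(c,x)/\min\{1,q(x\mid c)/p(x\mid c)\}$. Otherwise end the call and discard the rest.
> 3. *Update.* Apply (2) to the losses $F_{t,j}$ of the $n$ emitted tokens.

Define the *stop bit* $Y_{t,j}$ of a drafted position to be $0$ if its draft token was accepted and the continuation coin succeeded, and $1$ otherwise. At a bonus position, draw an unused bit that equals $0$ with probability $a_t(c,x)$. Let $R=\frac1{nT}\mathbb E\sum_{t,j}Y_{t,j}$ be the *stop rate*.

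**Lemma 2 (Text and Timing).** *Given the past and the prompt, the text of request $t$ has the target distribution. Given also the text, its stop bits are independent, and the bit of token $x$ in context $c$ is $0$ with probability $a_t(c,x)$. The stop bits determine the call boundaries, and $\mathrm{Exc}_T\le nTR$.*

### 3.1 Private Update with Gradient Descent

Let $f_t$ be the average of $\ell$ over the tokens of request $t$. Comparators $u_1,\dots,u_T\in\mathcal W$ may be chosen in hindsight, subject to $\sum_{t\ge2}\|u_t-u_{t-1}\|\le P$. Define
$$\mathbf{Reg}_T=\sum_{t}\big(f_t(w_t)-f_t(u_t)\big),\qquad f^\star=\frac1T\,\mathbb E\sum_tf_t(u_t),\qquad\omega=\frac{G^2(D^2+2DP)}T.$$

**Corollary 1.** *Under Assumption 1, fix $M\ge1$ and set*
$$H=512\,nLe^{L/M}/\varepsilon^2,\qquad\theta=\max\{4M\rho/\varepsilon,\ H^2\rho^2\}.$$
*Then PrivateSpec is lossless and $(\varepsilon,\delta)$-private for every $T$ and $d$. Against adaptive users,*
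$$\mathbb E\,\mathbf{Reg}_T\le2(D^2+2DP)/\eta+2\eta G^2T.$$
*With $\ell=z_+$ and $\rho=\min\{\sqrt{\omega\varepsilon/M},\,(\omega/H^2)^{1/3}\}$,*
$$R\le f^\star+8\sqrt{M\omega/\varepsilon}+3(H\omega)^{2/3},\qquad\gamma\ge\frac{k+1}{(\alpha k+1)(1+(k+1)R)}.$$

The choice $M=L$ gives $R\le f^\star+O\big(\sqrt{L\omega/\varepsilon}+(nL\omega/\varepsilon^2)^{2/3}\big)$. The response length enters only the term that is of lower order in $\omega$.

Qian et al. (2026) analyze the *locally realizable* case, in which the comparator matches the target on the current context. Here we take this to mean that $q_{u_t}=p$ on the contexts of request $t$, so $f^\star=0$. In general, the mean of $z_+$ at a fixed draft and context lies between $\mathrm{TV}(p,q)$ and $\mathrm{TV}(p,q)+\mathrm{KL}(p\|q)$.

**Remark 2 (Importance of Random Steps).** Early stops alone do not give this rate. In the game of Section 2.2, take $d=n=1$ and $w_1=0$, and replace $U$ by $1/2$. Suppose the first request either moves $w$ by $\eta G/2$ or leaves it fixed. The coalition alternates the affine losses $2\rho\pm Gw$, which preserve the displacement. The stop probabilities are $O(\theta+\rho)$ and differ by $\Theta(\rho)$ between the two cases. Counting stops in even rounds identifies the case once $T\gg(\theta+\rho)/\rho^2$. Privacy thus requires $\theta+\rho\gtrsim T\rho^2$, and the overhead $\omega/\rho+\rho+\theta$ is then at least of order $T^{-1/3}$.

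### 3.2 Private Update with Ensemble

Tuning $\eta$ requires knowing $P$. Following Zhang et al. (2018), we remove this requirement with a pool of learners.

*Base learners.* Run $N=\lceil\log_2T\rceil$ learners with $\ell=z_+$, $\rho_i=2^{-i}$ and independent multipliers. Choose their floors as in Corollary 1, with $M=L$ and with $2NH$ in place of $H$.

*Meta learner.* Serve request $t$ with learner $I_t\sim\pi_t$. Given the text, simulate the other learners' stop bits independently from the law in Lemma 2. Use the Hedge weights
$$\pi_t^i\propto\exp\Big(-\frac\nu n\sum_{s<t}\sum_jY^i_{s,j}\Big),\qquad\nu=\frac{\varepsilon}{6\sqrt{LT}}.$$

**Corollary 2.** *Under Assumption 1 and for $T\ge3$, the ensemble is lossless and $(\varepsilon,\delta)$-private. Treating $G,D$ as constants, its stop rate satisfies, for every $P$,*
$$R\le f^\star+O\bigg(\sqrt{\frac{L\omega}\varepsilon}+\Big(\frac{nNL\omega}{\varepsilon^2}\Big)^{2/3}+\frac{\log N}\varepsilon\sqrt{\frac LT}\bigg).$$

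For fixed $n$ and $\varepsilon$, this is $f^\star+\tilde O(\sqrt{(1+P)/T})$.

### 3.3 Private Update beyond Decoding

Theorem 1 also applies to other services that adapt a hidden model.

**Corollary 3.** *The following hold in every dimension, against adaptive users, with $(\varepsilon,\delta)$-privacy in the sense of Section 2.2.*

*(i) For arbitrary convex $G$-Lipschitz losses, a learner can have expected static regret $O(GD\sqrt T)$ while reporting each user's loss to that user with root mean squared error $O\big(GDL/(\varepsilon^2\sqrt T)\big)$.*

*(ii) Suppose that $T\ge3$ examples satisfy $\|x_t\|\le1$ and $y_t\langle u,x_t\rangle\ge\mu$ for a unit vector $u$, with each label $y_t\in\{\pm1\}$ fixed before the prediction. A learner can give each user a prediction and make $O\big(L\log T/(\varepsilon\mu)^2\big)$ mistakes in expectation.*

At the same step size, composition requires noise that does not decrease with $T$ in (i). In (ii), applying the reduction of Kaplan et al. (2023) to the perceptron gives $\tilde O(\varepsilon^{-2}\mu^{-4})$ mistakes.

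## 4 Optimality

Our lower bound allows much more general decoders. A decoder knows the draft family and learns about the target only through calls. Each call submits one continuation of the current request, chosen by any rule. It returns the target's distributions along that continuation, and emits a prefix of it followed by at most one more token. The decoder must be lossless for every target. Its drafts need not come from the family, and its computation is unrestricted.

**Theorem 2 (Lower Bound).** *Suppose $GD\ge1$, $\omega\le\varepsilon$ and $\delta\le\sqrt{\omega\varepsilon}/250$. There is a draft family satisfying Assumption 1 on which every $(\varepsilon,\delta)$-private decoder has*
$$\mathrm{Exc}_T\ge\frac T{200}\sqrt{\omega/\varepsilon}$$
*for some locally realizable instance with path length at most $P$. The prompts are fixed in advance, and the bound holds even if users see only the total number of calls for their own request.*

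**Corollary 4 (Minimax Rate).** *Fix $n$ and $b\ge1$, and let $GD\ge1$. For all sufficiently small $\omega$, all $\varepsilon\in[\omega^{1/6},1]$ and all $\delta\in[\omega^b,\omega]$, the optimal number of excess calls, in the worst case over families satisfying Assumption 1 and locally realizable instances, is*
$$\Theta\Big(G\sqrt{TD(D+P)/\varepsilon}\Big).$$
*The constants depend only on $n$ and $b$.*

By (1), this also determines how fast the best private acceleration rate approaches $(k+1)/(\alpha k+1)$.

## 5 Conclusion

A convex draft model can learn from its users at the $\sqrt T$ rate, in any dimension, without exposing them through latency. It suffices to randomize the step length and occasionally stop verification early. The argument applies whenever a hidden convex learner is observed only through noisy values of the losses on which it trains.

## A Related Work

**Leakage in speculative decoding.** Besides the timing attacks cited in Section 1, Yuan et al. (2026) study what a private draft reveals to a remote verifier. Our server is trusted, and the concern is leakage between users through learning. Ratliff and Vadhan (2024) give a general framework for differential privacy with observable running time.

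**Private online optimization.** When the models are released, known regret bounds include $\tilde O(d^{1/4}\sqrt{T/\varepsilon})$ (Kairouz et al., 2021) and, for oblivious losses, $\tilde O(\sqrt T+T^{1/3}\sqrt d/\varepsilon^{2/3})$ (Asi et al., 2024). Dimension-free risk bounds are known for unconstrained generalized linear models (Jain and Thakurta, 2014; Song et al., 2021). Those techniques are a natural alternative for linear draft heads, but they use the linear structure and test inputs that are independent of the noise. We allow arbitrary convex losses, arbitrary convex constraints and adaptive inputs.

**Private prediction.** Dwork and Feldman (2018) obtain private predictions from stable learners. Naor et al. (2023) answer an unlimited stream of classification queries in the realizable stochastic setting, with sample complexity quadratic in the VC dimension. Kaplan et al. (2023) treat adaptive online classification. Their reduction applies to every mistake-bounded learner, whereas ours uses Euclidean convexity.

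**Comparison with existing techniques.** Absorbing a displacement into later noise is the idea of privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022). Those results add noise in every coordinate and hide the intermediate iterates. Here every iterate is observed, and each loss contributes one random scalar, along a direction the adversary controls. Steering two processes together through degenerate noise is familiar from asymptotic coupling (Hairer et al., 2011). Wang and Poor (2023) use random step sizes for a different purpose, to obscure gradients exchanged between agents.

## B Proofs

We use four standard facts.

- **(F1)** Rényi divergence does not increase under post-processing. A bound $\mathrm D_{1+\lambda}\le\varepsilon_0$ in both orders implies $(\varepsilon_0+L/\lambda,\delta)$-privacy (Mironov, 2017).
- **(F2)** If $|\log(dP/dQ)|\le r$, then $\mathrm D_{1+\lambda}(P\|Q)\le(1+\lambda)r^2/2$ (Bun and Steinke, 2016).
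- **(F3)** Projected OGD on any vectors $g_t$ satisfies $\sum_t\langle g_t,w_t-u_t\rangle\le\frac{D^2+2DP}{2\eta}+\frac\eta2\sum_t\|g_t\|^2$. This is the telescoping argument of Zinkevich (2003), using $\|w_t-u_t\|^2-\|w_t-u_{t-1}\|^2\le2D\|u_t-u_{t-1}\|$.
- **(F4)** Hedge with rate $\nu$ and losses in $[0,1]^N$ has regret at most $(\log N)/\nu+\nu T/8$ (Cesa-Bianchi and Lugosi, 2006).

### B.1 Proof of Lemma 1

Put $e=w-w'$, $g=\nabla F(w)$ and $g'=\nabla F(w')$. The standard inequality for convex $(1/\eta)$-smooth functions, applied in both directions, gives
$$\langle g,e\rangle\ge\Delta+\tfrac\eta2\|g-g'\|^2,\qquad\langle g',e\rangle\le\Delta-\tfrac\eta2\|g-g'\|^2.$$
Hence
$$\langle Ug-U'g',e\rangle\ge(U-U')\Delta+\tfrac\eta2(U+U')\|g-g'\|^2.$$
Also $Ug-U'g'=\frac{U+U'}2(g-g')+\frac{U-U'}2(g+g')$, so
$$\|Ug-U'g'\|^2\le\tfrac12(U+U')^2\|g-g'\|^2+2G^2(U-U')^2.$$
Insert both bounds into the expansion of $\|e-\eta(Ug-U'g')\|^2$. The coefficient of $\|g-g'\|^2$ is $\eta^2(U+U')\big(\frac{U+U'}2-1\big)\le0$, and the remaining terms are those claimed. ∎

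### B.2 Proof of Theorem 1

Condition on the adversary's coins, the history before round $t^*$, and the multipliers of round $t^*$. These have the same law in both executions. A uniform bound on the conditional divergence bounds the divergence of the joint laws, and hence that of the views by (F1).

Let $w_t,w_t'$ be the two models and $V_t=\|w_t-w_t'\|^2$. Both models at time $t^*+1$ lie within $\eta G$ of their common predecessor, so
$$V_{t^*+1}\le4\eta^2G^2.$$
All indices below have $t>t^*$.

**Step 1: A map between the multipliers.** Fix a sequence $y$ of observations. It determines all losses and channels. Given multipliers $U$ for the first execution, define multipliers $U'$ for the second, round by round:
$$b_{t,j}=\frac{F_{t,j}(w_t)-F_{t,j}(w_t')}\sigma,\qquad h_{t,j}=U_{t,j}(1-U_{t,j}),\qquad U'_{t,j}=U_{t,j}-b_{t,j}h_{t,j}.$$
Suppose $V_t\le4\eta^2G^2$. Then the loss differences are at most $2\rho$ in absolute value, and $|b_{t,j}|\le2\rho/\sigma\le1/(4\lambda)$. Thus $U_{t,j}\mapsto U'_{t,j}$ is an increasing bijection of $[0,1]$, with derivative
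$$J_{t,j}=1-b_{t,j}(1-2U_{t,j}).$$
In Lemma 1 we now have $\Delta=\sigma b$ and $U-U'=bh$. The decrease in squared distance is at least $2\eta hb^2(\sigma-\rho h)\ge\frac32\eta\sigma hb^2$, since $h\le1/4$ and $\rho\le\sigma$.

Update (2) averages $n$ such steps and projects. The squared norm is convex and projection is nonexpansive, so
$$V_{t+1}\le V_t-\frac{3\eta\sigma}{2n}\sum_jh_{t,j}b_{t,j}^2.\tag{5}$$
By induction, the construction is valid in every round.

**Step 2: Change of variables.** Let $m(y,U)$ and $m'(y,U')$ be the joint densities of observations and multipliers in the two executions. Each is a product of channel densities.

The number $b_{t,j}$ depends only on earlier rounds. We may therefore apply one-dimensional substitution from the last multiplier to the first. This shows that
$$\tilde m(y,U)=m'\big(y,U'(y,U)\big)\prod_{t,j}J_{t,j}$$
has the same $y$-marginal as $m'$. By (F1),
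$$e^{\lambda\mathrm D_{1+\lambda}(\mathbb P\|\mathbb P')}\le\mathbb E_m\prod_{t,j}(X_{t,j}J_{t,j})^{-\lambda},\qquad X_{t,j}=\frac{K_{t,j}(Y_{t,j}\mid F_{t,j}(w_t'))}{K_{t,j}(Y_{t,j}\mid F_{t,j}(w_t))}.\tag{6}$$

**Step 3: One observation.** Work under $m$ and condition on the rounds before $t$. All $b_{t,j}$ are then fixed, and the variables $Y_{t,j},U_{t,j}$ are mutually independent. Drop the indices and put $s=\lambda^2b^2\le1/16$. Assumption 2 gives $\mathbb EX^{-\lambda}\le e^s$.

The symmetry $U\mapsto1-U$ preserves $h$. With $r=|b(1-2U)|\le1/(4\lambda)$, Taylor's theorem gives
$$\mathbb E[J^{-\lambda}\mid h]=\frac{(1-r)^{-\lambda}+(1+r)^{-\lambda}}2\le1+\frac{\lambda(\lambda+1)}2r^2(1-r)^{-\lambda-2}\le1+(4/3)^3s\le e^{3s}.$$
Here we used $\lambda+2\le3\lambda$ and $(1-r)^\lambda\ge3/4$.

Finally, $48sh\le1$, $\mathbb Eh=1/6$, and $e^{-v}\le1-v/2$ on $[0,1]$. So $\mathbb Ee^{-48sh}\le1-4s\le e^{-4s}$. Together,
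$$\mathbb E\big[(XJ)^{-\lambda}e^{-48\lambda^2b^2h}\big]\le1.\tag{7}$$

**Step 4: Summing over time.** Set $A=32\lambda^2n/(\eta\sigma)$. By (5), $A(V_{t+1}-V_t)\le-48\lambda^2\sum_jh_{t,j}b_{t,j}^2$. By (7) and independence over $j$,
$$e^{AV_{t+1}}\prod_{t^*<\tau\le t}\ \prod_j(X_{\tau,j}J_{\tau,j})^{-\lambda}$$
is a supermartingale. As $V_{T+1}\ge0$, the expectation in (6) is at most
$$e^{AV_{t^*+1}}\le\exp(128\lambda^2n\rho/\sigma).$$
This proves the Rényi bound, and the argument is symmetric in the two executions. Under (3) the bound is at most $\varepsilon/2$, and $L/\lambda=\varepsilon/2$. Apply (F1). ∎

### B.3 Proof of Lemma 2 and the Properties of the Surrogates

Reveal the randomness one position at a time. At a drafted position, standard verification outputs $x$ with probability $p(x)$, and outputs it by acceptance with probability $\min\{p(x),q(x)\}$. Therefore
$$\Pr(\text{token }x,\ Y=0)=\min\{p(x),q(x)\}\,\frac{a_t(c,x)}{\min\{1,q(x)/p(x)\}}=p(x)\,a_t(c,x).$$
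Bonus positions have the same law by construction. The next token's law does not depend on earlier stop bits. Multiplying over positions gives the stated joint law.

A call ends at its first drafted position with $Y=1$, after $k+1$ tokens, or at the end of the response. The bits thus determine the boundaries. At most $\sum_jY_{t,j}$ calls end in the first way. All other calls, except possibly the last, emit $k+1$ tokens, so there are at most $n/(k+1)$ of them. This proves Lemma 2.

The Moreau envelope is convex and $(1/\eta)$-smooth on $\mathbb R^d$, with gradient $(w-v)/\eta$, where $v$ is the minimizer. For $w\in\mathcal W$, optimality of $v$ gives
$$\|w-v\|^2/\eta\le\ell(w)-\ell(v)\le G\|w-v\|,$$
so the gradient has norm at most $G$. The unshifted minimum is at most $\ell(w)$ and at least $\ell(w)+\min_{r\ge0}\{r^2/(2\eta)-Gr\}=\ell(w)-\rho/2$. This proves (4).

For the explicit surrogate, the scalar function $\frac\rho2\log(1+e^{2z/\rho})$ has derivative in $[0,1]$ and second derivative in $[0,1/(2\rho)]$. It lies between $z_+$ and $z_++\rho/2$. Its composition with $z(w)$ is therefore convex and $G$-Lipschitz, with smoothness at most $G^2/(2\rho)+1/(2\eta)=1/\eta$. ∎

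### B.4 Proof of Corollary 1

**Step 1: Privacy.** By Lemma 2, the adversary can generate all texts itself, including one for each challenge prompt. Its view is then a post-processing of the game in Section 2.2, with the channel
$$K(\cdot\mid v)=\mathrm{Bernoulli}\big(1-e^{-\theta-v_+}\big).$$
If $\theta>1$, every stop bit is $1$ and privacy is immediate. Suppose $\theta\le1$.

Let $\Delta=v-v'$ with $|\Delta|\le2\rho$. Put $s=\theta+v_+$, $s'=\theta+v'_+$, $B=2\rho/\theta$ and $X=K(Y\mid v')/K(Y\mid v)$. For $s\ge\theta$, the logarithms of $e^{-s}$ and $1-e^{-s}$ have derivatives of magnitude at most $1/\theta$. Hence $X\ge e^{-B}$. Under $K(\cdot\mid v)$ we have $\mathbb EX=1$ and
$$\mathbb E(X-1)^2=\frac{(e^{s-s'}-1)^2}{e^s-1}\le\frac{e^{2B}\Delta^2}\theta.$$
Take $\lambda=2L/\varepsilon\ge4$. Taylor expansion of $X^{-\lambda}$ at $1$ gives
$$\mathbb EX^{-\lambda}\le1+\lambda^2e^{(\lambda+2)B}\,\mathbb E(X-1)^2\le\exp\big(\lambda^2\Delta^2e^{2\lambda B}/\theta\big).$$
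So the channel condition holds with $\sigma=\sqrt\theta\,e^{-\lambda B}$. Our choice of $\theta$ gives $\lambda B\le L/M$ and $\sqrt\theta\ge H\rho$. Thus $\sigma\ge512nL\rho/\varepsilon^2\ge8\lambda\rho$, and Theorem 1 applies.

**Step 2: Dynamic regret.** Define
$$\bar g_t=\frac1n\sum_j\nabla F_{t,j}(w_t),\qquad\hat g_t=\frac1n\sum_jU_{t,j}\nabla F_{t,j}(w_t),\qquad\xi_t=\tfrac12\bar g_t-\hat g_t.$$
Then $\|\hat g_t\|\le G$ and $\|\xi_t\|\le G/2$. Moreover, $\xi_t$ has mean zero given everything before the multipliers of round $t$.

To handle hindsight comparators we use the auxiliary sequence of Nemirovski et al. (2009). Let $v_t$ be projected OGD on the vectors $\xi_t$ with step $\eta$. Then
$$\tfrac12\langle\bar g_t,w_t-u_t\rangle=\langle\hat g_t,w_t-u_t\rangle+\langle\xi_t,v_t-u_t\rangle+\langle\xi_t,w_t-v_t\rangle.$$
The last term has mean zero, and (F3) bounds the sums of the first two. Therefore
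$$\mathbb E\sum_t\langle\bar g_t,w_t-u_t\rangle\le2(D^2+2DP)/\eta+\tfrac54\rho T.$$
Convexity and (4) now give
$$\frac1{nT}\,\mathbb E\sum_{t,j}F_{t,j}(w_t)\le f^\star+2\omega/\rho+2\rho.\tag{8}$$
The regret bound follows because $\ell\le F$.

**Step 3: Acceleration rate.** For $\ell=z_+$ we have $F\ge0$, and each stop probability is at most $\theta+F$. This also holds when $\theta>1$. By (8),
$$R\le f^\star+2\omega/\rho+2\rho+4M\rho/\varepsilon+H^2\rho^2.\tag{9}$$
Write $Q_1=\sqrt{M\omega/\varepsilon}$ and $Q_2=(H\omega)^{2/3}$. For the stated $\rho$, the last four terms are at most $2(Q_1+Q_2)$, $2Q_1$, $4Q_1$ and $Q_2$, respectively. The bound on $\gamma$ follows from (1) and Lemma 2. ∎

### B.5 Proof of Corollary 2

By Lemma 2, the joint law of the text and all learners' bits, given the past, does not depend on $I_t$. In particular, the ensemble is lossless.

**Step 1: Privacy.** Reveal $I_t$ and all learners' bits in every round except $t^*$. This determines the actual view. Condition as in B.2, and also on the hidden bits of round $t^*$ in both executions, drawn independently.

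Apply the map of B.2 to each learner separately, with $\lambda=2L/\varepsilon$. Learners whose floor exceeds $1$ have constant bits and can be ignored. Given the past and the text, different learners' bits and multipliers are independent. Their supermartingales therefore multiply. By B.4, with $2NH$ in place of $H$, each learner contributes at most $\varepsilon/(4N)$ to the divergence.

The product in (6) has one more factor per round, for $I_t$. We bound it by the usual privacy argument for Hedge (Dwork and Roth, 2014). Along a common view, the cumulative losses differ only through round $t^*$, so $|\log(\pi_t^i/\pi_t'^{\,i})|\le2\nu$. The factor is conditionally independent of the others, and by (F2) its expectation is at most $e^{4\lambda^2\nu^2}$.

The total divergence is at most $\varepsilon/4+4\lambda\nu^2T\le\varepsilon/2$. Apply (F1).

**Step 2: Stop rate.** By (F4), the stop rate exceeds that of any base learner by at most $(\log N)/(\nu T)+\nu/8$. Each base learner satisfies (9) with $M=L$ and $2NH$ in place of $H$.

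If the corresponding tuned value of $\rho$ lies in $[2^{-N},1/2]$, some $\rho_i$ is within a factor of two of it, and the claim follows. Otherwise either $\omega/\rho\ge G^2D^2$ or $\rho>1/2$. In both cases the expression inside the $O(\cdot)$ is at least a positive constant, and $R\le1$ suffices. ∎

### B.6 Proof of Corollary 3

Both parts use $n=1$.

(i) Run (2) on the shifted Moreau envelopes with $\eta=D/(G\sqrt T)$. Report $F_t(w_t)$ plus Gaussian noise of standard deviation $\sigma=512L\rho/\varepsilon^2$. The channel divergence is $(1+\lambda)\Delta^2/(2\sigma^2)\le\lambda\Delta^2/\sigma^2$, so Theorem 1 gives privacy. The regret bound follows from (8), and the bias is at most $\rho/2$ by (4).

(ii) Take $\mathcal W=\mathbb R^d$, $w_1=0$, $G=1$, $\sigma=\mu/(2\log T)$ and $\eta=\varepsilon^2\sigma/(512L)$. Run (2) on $F_t(w)=\phi(y_t\langle w,x_t\rangle)$, where
$$\phi(s)=\begin{cases}3\mu/4-s,&s\le\mu/2,\\(\mu-s)^2/\mu,&\mu/2\le s\le\mu,\\0,&s\ge\mu.\end{cases}$$
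This function is convex, $1$-Lipschitz and $(2/\mu)$-smooth, and $\phi'^2\le4\phi/\mu$. Also $\eta\le\mu/4$.

Predict $+1$ with log-odds $\mathrm{clip}(\langle w_t,x_t\rangle)/\sigma$, where clipping is to $[-\mu/2,\mu/2]$. The log-odds of a correct prediction equal $\mathrm{clip}(3\mu/4-F_t(w_t))/\sigma$. The prediction is thus a channel applied to the loss, with log-likelihood ratios at most $|\Delta|/\sigma$ in absolute value. Privacy follows from (F2) and Theorem 1.

Since $F_t(u)=0$,
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-(2\eta-4\eta^2/\mu)U_tF_t(w_t)\le\|w_t-u\|^2-\eta U_tF_t(w_t).$$
Hence $\mathbb E\sum_tF_t(w_t)\le2/\eta$. In each round, either $F_t(w_t)\ge\mu/4$ or the mistake probability is at most $1/T$. The expected number of mistakes is at most $1+8/(\eta\mu)$. ∎

### B.7 Proof of Theorem 2

**Step 1: The instance.** Put
$$S=1+\lfloor P/D\rfloor,\qquad m=\lfloor1/\varepsilon\rfloor,\qquad B=\lfloor T/(Sm)\rfloor,\qquad r=\frac{GD}{2\sqrt B}.$$
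We have $(1+2P/D)/3\le S\le1+2P/D$ and $1/(2\varepsilon)\le m\le1/\varepsilon$. The hypotheses give $Sm\le T$, so $B\ge1$ and $SBm\ge T/2$. It follows that
$$\frac\omega{24\varepsilon}\le r^2\le\frac\omega{2\varepsilon}\le1.$$

There are $d=SB$ prompts and one dummy prompt, and tokens are binary. Let $\mathcal W$ be the ball of radius $D/2$. After prompt $i$, the first token is $1$ with probability $\mathrm{sigmoid}(Gw_i)$ under $q_w$, and with probability $\mathrm{sigmoid}(s_ir)$ under the target. The signs $s_i$ are independent and uniform. In every other context both models are uniform. Assumption 1 holds.

Divide the prompts into $S$ groups of size $B$. Present the groups in order, repeating each prompt $m$ times, and fill any remaining rounds with the dummy prompt. During a group, let $u_t$ have coordinates $s_ir/G$ on that group and zero elsewhere. Keep the last comparator for the dummy rounds. Each $u_t$ has norm $D/2$ and matches the target on its request. The path length is at most $(S-1)D\le P$.

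**Step 2: A new prompt is slow.** Fix a request $t$ with prompt $i$, and let $E$ be the event that it uses more than $n/(k+1)$ calls. Outside $E$, the first call emits $k+1\ge2$ tokens, so the first output token equals the first draft token.

Modify the sequence by replacing all earlier occurrences of $i$ with the dummy prompt. In the modified run, the law of the first draft token does not depend on $s_i$. The law of the first output token does, and its two versions are at total variation distance $\tanh(r/2)\ge0.4r$.

Two random variables differ with probability at least the total variation distance between their laws. By the triangle inequality, the probability of $E$ in the modified run, averaged over the signs, is at least $0.2r$.

**Step 3: Privacy keeps it slow.** The two sequences differ in $j<m$ requests, none of which is request $t$. For each fixed target, applying Definition 1 $j$ times gives
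$$\Pr(E)\ge e^{-j\varepsilon}\Pr\nolimits_{\rm modified}(E)-j\delta\ge e^{-1}\Pr\nolimits_{\rm modified}(E)-\delta/\varepsilon.$$
Since $r\ge\frac15\sqrt{\omega/\varepsilon}$, the average of $\Pr(E)$ over the signs is at least
$$\Big(\frac{0.04}e-\frac1{250}\Big)\sqrt{\omega/\varepsilon}\ge\frac1{100}\sqrt{\omega/\varepsilon}.$$
Sum over the $SBm\ge T/2$ requests that do not use the dummy prompt. Some choice of signs attains at least the average. ∎

### B.8 Proof of Corollary 4

For small $\omega$ we have $\omega\le\varepsilon$ and $\delta\le\omega\le\sqrt{\omega\varepsilon}/250$, so Theorem 2 gives the lower bound.

For the upper bound, apply Corollary 1 with $f^\star=0$ and $M=48b$. Since $L\le b\log(1/\omega)$, we have $e^{L/M}\le\omega^{-1/48}$. Therefore
$$\frac{(H\omega)^{2/3}}{\sqrt{\omega/\varepsilon}}\le(512nL)^{2/3}\,\omega^{1/6-1/72}\,\varepsilon^{-5/6}\le(512nL)^{2/3}\,\omega^{1/72},$$
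which tends to zero with $\omega$. Lemma 2 gives $\mathrm{Exc}_T\le nTR=O(T\sqrt{\omega/\varepsilon})$. ∎

## C Limitation

Convexity is needed for privacy as well as for regret. The results cover linear heads on frozen features and linearized fine-tuning, but not unrestricted training of a neural draft. We analyze requests served in sequence with one sampled draft per call, and the weights and multipliers must remain secret. The lower bound matches only in the regime of Corollary 4, so the optimal dependence on $n$, and on very small $\varepsilon$, remains open. The constants are not optimized, and we report no experiments.
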